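# Reversing the Disparate Effects of Strategic Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic classifier that cannot see group membership favors the group that manipulates its features more cheaply: whenever it accepts a disadvantaged candidate, it also accepts an advantaged candidate with the same features. We ask whether this remains true when the learner may randomize, in the model of Hu, Immorlica and Wortman Vaughan with $d$ features and linear costs. It remains true exactly when the two groups' costs are proportional. Otherwise a group-blind classifier can accept the disadvantaged group at a higher rate, even when both groups are uniformly distributed. We show that the supremum of the ratio of the two rates is exactly $d$. A cost gap in a single feature, however small, suffices to approach it. We also determine the ratio for every pair of costs up to a universal constant, and characterize the ratios possible among any number of groups. When the groups' true standards differ, an error-minimizing learner can profit from this reversal. As a result, a free subsidy that completely removes the cost disadvantage can harm the learner and both groups at once.

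## 1 Introduction

An applicant who can afford tutoring has every option open to an applicant who cannot, and some more. If an admissions office must treat identical files identically, it seems to follow that the first applicant is at least as likely to be admitted.

Hu, Immorlica and Wortman Vaughan [1] develop the consequences of this reasoning. In their game a learner publishes one classifier for two groups, and a *cost condition* says that every manipulation costs group $B$ at least as much as it costs group $A$. They find that the learner's errors reinforce the inequality. They also find that a subsidy to $B$ can help the learner while harming both groups, and that all parties may prefer a world without manipulation.

But more options guarantee only a higher payoff. The advantaged applicant may take that payoff as a small chance of admission obtained with little effort, while the disadvantaged applicant works for a large chance. A deterministic classifier offers no such choice, whereas a randomized one does. We therefore ask, *"How far can a group-blind classifier favor the group for whom manipulation is more costly?"*

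With one feature, it cannot do so at all. With two or more, the ratio between two otherwise identical candidates' chances can be arbitrarily large. Our main result is that whole groups nevertheless obey a sharp limit. When both are uniformly distributed, group $B$ is accepted at most $d$ times as often as group $A$, and the constant $d$ cannot be improved. The reason is that the learner does not know where a candidate started. Whenever she demands effort from some candidates, she leaves a surplus to those who started closer to the target, and group $A$ can collect that surplus too.

We then return to the learner's own objective. If the groups have different true standards and manipulations are small, unequal costs can give her lower error than she could attain with no manipulation at all. Equalizing the costs destroys this benefit and can leave all three parties worse off.

### 1.1 Related Work

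The game in [1] builds on Hardt et al. [2], and Milli et al. [3] reach similar conclusions about the burden on disadvantaged groups. Trachtenberg and Rosenfeld [4] study nonlinear deterministic classifiers under a common cost. Braverman and Garg [5] study randomized classifiers in one dimension, and give examples in which noisy features equalize two groups' accuracies. We borrow their device of keeping a candidate in place by offering, as an acceptance probability, the payoff she could obtain by moving. Zuo and Khalili [6] obtain group fairness from random thresholds whose distribution depends on the group.

Work on color-blind affirmative action uses random or non-monotone rules to favor a group [7, 8]. Those rules rely on a difference between the groups' score distributions. Our constructions use identical distributions.

The closest ideas come from screening. Wasteful tasks can target benefits [9], and signals carry information about gaming ability [10]. In particular, Yang [11, Example 2] shows that a costly task can divert the type who finds it cheap to a smaller allocation. Our classifiers use the same kind of diversion. In that example, however, the principal observes the effort exerted, whereas our learner sees only its endpoint. This difference is what makes the answer depend on the dimension. To our knowledge, neither the sharp bound nor its equilibrium consequences have appeared before. Our Lemma 2 is an elementary relative of Kneser's inequality for parallel sets [12], and one construction uses a random covering in the manner of Rogers [13].

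## 2 Model Formalization

We use the linear-cost game of [1]. Features lie in $X=[0,1]^d$. A member of group $m\in\{A,B\}$ may move from $\mathbf x$ to any $\mathbf y\ge\mathbf x$ in $X$ at cost $\mathbf c_m\cdot(\mathbf y-\mathbf x)$. The cost condition is $0<c_{A,i}\le c_{B,i}$ for all $i$. Unless we say otherwise, $\mathbf c_A\neq\mathbf c_B$.

Group $m$ has population share $p_m$ and feature distribution $\mathcal D_m$. Its qualified members are those in $H_m=\{\mathbf x\in X:\mathbf w_m\cdot\mathbf x\ge\tau_m\}$, where $\mathbf w_m\geq 0$ is nonzero and $H_A\subseteq H_B$. Our one change is to let the learner publish probabilities.

**Definition 1 (Randomized Classification Game with Groups).**

1. The learner commits to an upper semicontinuous function $f:X\to[0,1]$, the same for both groups.
2. A group $m$ candidate at $\mathbf x$ chooses $\mathbf y_m(\mathbf x)\ge\mathbf x$ to maximize $f(\mathbf y)-\mathbf c_m\cdot(\mathbf y-\mathbf x)$. Her payoff $u_m(\mathbf x)$ is this maximum, and her acceptance probability is $a_m(\mathbf x)=f(\mathbf y_m(\mathbf x))$.

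An *outcome* is a classifier together with measurable best responses. Group $m$ has *acceptance rate* $P_m=\int a_m\,d\mathcal D_m$ and *welfare* $W_m=\int u_m\,d\mathcal D_m$. The learner's penalty is
$$C=\sum_m p_m\Big(C_{FP}\int_{X\setminus H_m}a_m\,d\mathcal D_m+C_{FN}\int_{H_m}(1-a_m)\,d\mathcal D_m\Big).$$

Always $0\le u_m\le a_m$. Also $u_A\ge u_B$, since $A$ can copy $B$. Our question concerns who is accepted, which is what determines the learner's errors.

**Definition 2 (Relative gaps).** Let $\rho_i=c_{A,i}/c_{B,i}$, and number the features so that $\rho_1\le\dots\le\rho_d$. The *relative gap* of feature $i$ is
$$\gamma_i=\frac{1-\rho_i}{1-\rho_1}\in[0,1].$$
Costs are *proportional* if $\rho_1=\rho_d$. Let $N$ be the largest $n$ such that at least $n$ of $\gamma_2,\dots,\gamma_d$ are at most $1/n$, with $N=0$ when $d=1$.

Thus $N\le d-1$ counts the features on which the groups are nearly equal, relative to the feature on which they are least equal.

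**Remark on ties.** Our bounds on acceptance rates hold for every outcome, and our constructions work however ties are broken. When we later set $\mathbf c_B=\mathbf c_A$, we assume that the two groups respond identically.

## 3 Acceptance Analysis

### 3.1 Candidates with Identical Features

Let $s_i(\mathbf x)=c_{B,i}(y_{B,i}(\mathbf x)-x_i)$ be the amount that a group $B$ candidate spends on feature $i$. Comparing each candidate's choice with her counterpart's gives the following. Omitted proofs are in the appendix.

**Lemma 1 (Comparison of Counterparts).** *In every outcome and at every $\mathbf x$,*
$$a_B=u_B+\sum_i s_i,\qquad a_A\ge u_B+\sum_i\gamma_i s_i.$$

**Corollary 1.** *If costs are proportional, and in particular if $d=1$, then $a_A\ge a_B$ everywhere.*

A reversal therefore requires group $B$ to spend on features with small relative gaps, while group $A$ is drawn elsewhere.

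**Example 1.** Let $d\ge2$, $\mathbf c_A=(\delta,1,\dots,1)$ and $\mathbf c_B=(1/\delta,1,\dots,1)$ for a small $\delta>0$. Write $\zeta(\mathbf x)=\sum_{i\ge2}(1-x_i)$ for the cost of reaching full marks in features $2,\dots,d$. Consider the monotone classifier
$$f(\mathbf y)=\begin{cases}\big(1-(1-\delta)\zeta(\mathbf y)\big)^+ & y_1=1,\\ 1-2\delta & y_1<1,\ \zeta(\mathbf y)=0,\\ 0&\text{otherwise.}\end{cases}$$

A member of $A$ never uses the second line, because raising $y_1$ to $1$ gains $2\delta$ and costs at most $\delta$. On the first line, reducing $\zeta$ costs her more than it returns. Hence $a_A\le(1-(1-\delta)\zeta)^+$.

A member of $B$ with $x_1<1-\delta$ cannot afford the first line. She uses the second whenever $\zeta<1-2\delta$. Integrating under the uniform distribution gives
$$P_A\le\frac{(1-\delta)^{-(d-1)}}{d!},\qquad P_B\ge\frac{(1-\delta)(1-2\delta)^d}{(d-1)!}.$$
The ratio of these bounds tends to $d$ as $\delta\to0$.

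The rates need not be small. Multiply $\zeta$, and the costs of features $2,\dots,d$, by $2(1-3\delta)/(d-1)$. As $d\to\infty$, $\zeta$ concentrates at $1-3\delta$. In the limit the classifier accepts at least a $1-3\delta$ fraction of $B$ and at most a $4\delta$ fraction of $A$.

### 3.2 Groups with Identical Distributions

In Example 1, the ratio $a_B/a_A$ becomes arbitrarily large for candidates with $\zeta$ just below $1-2\delta$ as $\delta\to0$. These members of $B$ spend almost the entire value of acceptance. The next lemma limits how common such candidates can be. Call $\mathbf x,\mathbf x'\in X$ *neighbors* if $\mathbf x'-\mathbf x=t\mathbf e_i$ for some $i$ and some $|t|\le1/c_{B,i}$.

**Lemma 2 (Spending and Surplus).** *Let $\varphi,\psi\ge0$ be integrable, with $\varphi(\mathbf x')\le\psi(\mathbf x)$ for all neighbors $\mathbf x,\mathbf x'$. In every outcome and for every feature $i$,*
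$$\int_X s_i\,\varphi\le\int_X u_B\,\psi.$$

In particular, a uniformly distributed group never spends more on a single feature than it keeps as payoff. Together with Lemma 1, this shows that Example 1 is extremal.

**Theorem 1 (The Limit of Reversal).** *If both groups are uniformly distributed, every outcome satisfies*
$$P_B\le(N+1)P_A\le d\,P_A.$$
*The constant $d$ cannot be lowered, even for monotone classifiers. More generally, $P_B\le K(N+1)P_A$ whenever the density of $\mathcal D_B$ at each point is at most $K$ times the density of $\mathcal D_A$ at each of its neighbors.*

Example 1 uses a very large cost gap, but none is needed. Define the *reversal factor* $R(\mathbf c_A,\mathbf c_B)$ as the supremum of $P_B/P_A$ over outcomes with $P_A>0$, when both groups are uniform.

**Theorem 2 (Reversal for Given Costs).** *For every pair of distinct cost vectors satisfying the cost condition:*

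*(a) $R>1$ if and only if the costs are not proportional.*

*(b) $N/13\le R\le N+1$.*

*(c) If the costs agree on $n$ features, then $R\ge n+1$. In particular, if they differ in exactly one feature, by any amount, then $R=d$.*

For (b) and (c), the learner repeats the two offers of Example 1 along a fine grid in feature 1, placing each lottery just beyond a demanding target. Most candidates then face the same small extra step to reach the lottery, wherever they started. That step is priced to be worthwhile for $A$ and not for $B$.

With more groups, the pairwise inequalities of Theorem 1 turn out to be the only restrictions that the cost condition places on ratios of acceptance rates.

**Proposition 1 (Many Groups).** *Let $d\ge2$, and consider $k$ uniformly distributed groups.*

*(a) Let $\pi_1,\dots,\pi_k>0$. There is a sequence of games with distinct costs $\mathbf c_1\le\dots\le\mathbf c_k$, and of outcomes with $P_j/P_i\to\pi_j/\pi_i$ for all $i,j$, if and only if $\pi_j\le d\,\pi_i$ for all $i<j$.*

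*(b) For any fixed positive cost vectors, no two of them proportional, every strict ranking of the $k$ acceptance rates is produced by some classifier.*

## 4 Equilibrium and Subsidies

Throughout this section both groups are uniform, and the band $\Omega=H_B\setminus H_A$ has volume $|\Omega|>0$. On this band the learner wants to accept $B$ and reject $A$. Write $\omega_A=C_{FP}\,p_A>0$ and $\omega_B=C_{FN}\,p_B>0$ for the weights of the two possible errors there.

### 4.1 The Learner's Equilibrium Cost

If $a_A\ge a_B$, then $\omega_Aa_A+\omega_B(1-a_B)\ge\min\{\omega_A,\omega_B\}$. The penalty is then at least
$$C_0=\min\{\omega_A,\omega_B\}\,|\Omega|.$$
This is exactly the optimal penalty when manipulation is impossible. So with deterministic classifiers, or with proportional costs, manipulation never helps the learner.

We consider small manipulations by using costs $\mathbf c_A/\varepsilon$ and $\mathbf c_B/\varepsilon$. Let $C^*(\varepsilon)$ be the infimum of the penalty over outcomes. Limits are taken as $\varepsilon\to0$ with everything else fixed.

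**Theorem 3 (Manipulation Can Help the Learner).** *Suppose $\omega_A=\omega_B$.*

*(a) If costs are not proportional, then $\limsup C^*/C_0\le1-(\rho_d-\rho_1)/96<1$. Every outcome with penalty below $C_0$ has $P_B>P_A$.*

*(b) For all costs, $\liminf C^*/C_0\ge1/(N+1)\ge1/d$.*

*(c) Suppose the costs differ in exactly one feature. If $d=2$, then $C^*/C_0\to1/2$. If $d\ge4$, then*
$$\limsup \frac{C^*}{C_0}\le\frac{2+\ln\ln(d-1)}{d-1}.$$

Thus a learner who cares only about errors chooses to accept the disadvantaged group more often. Her gain does not vanish as the range of manipulation shrinks, because arbitrarily short moves suffice to sort the groups.

### 4.2 Group Welfare Under Equalized Costs

Suppose an outside sponsor lowers $B$'s costs to those of $A$, at no charge to anyone in the game. We call the result the *equalized game*.

To compare welfares we need a convention, since the learner is indifferent to wasted effort by candidates who are plainly qualified. Consider the half-space that [1] uses to screen group $A$,
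$$S_\varepsilon=\Big\{\mathbf y\in X:\mathbf w_A\cdot\mathbf y\ge\tau_A+\varepsilon\max_i \frac{w_{A,i}}{c_{A,i}}\Big\}.$$
No candidate outside $H_A$ can afford to reach it. Call an outcome *lenient* if $f=1$ on $S_\varepsilon$, and *$\eta$-optimal* if its penalty is within $\eta$ of the infimum in its game.

If $f$ is raised to $1$ on $S_\varepsilon$, each candidate either keeps her response and acceptance probability, or is qualified and becomes certain of acceptance. The penalty does not rise and no payoff falls. Hence lenient $\eta$-optimal outcomes exist for every $\eta>0$.

**Theorem 4 (Equalizing Costs Can Harm Everyone).** *For every non-proportional pair of costs there is $R_0>1$ with the following property. If $1<\omega_A/\omega_B<R_0$, there is $\eta>0$ such that for all sufficiently small $\varepsilon$:*

*(a) Every lenient $\eta$-optimal outcome of the original game has lower penalty, higher $W_A$ and higher $W_B$, each by at least $\eta$, than every $\eta$-optimal outcome of the equalized game or of the game without manipulation.*

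*(b) Suppose also that $\rho_d=1$ and $H_A=\{x_d\ge\tau\}$ with $0<\tau<1$. Then the equalized game has exactly optimal outcomes. In each of them, almost every candidate's payoff is at most her payoff in any lenient outcome of the original game.*

*If the costs agree on $n\ge1$ features, one may take $R_0=n+1$.*

The condition $\omega_A>\omega_B$ holds, for example, when errors are weighted equally and $B$ is a minority. A learner who cannot separate the groups then rejects the whole band. With unequal costs she opens it, and Lemma 2 forces her to leave some surplus to both groups.

In the paradox of [1], the learner gains what the candidates lose. Here she loses too. The form of the subsidy matters. Take $d=2$, non-proportional costs and $\omega_A=\omega_B$. If the sponsor pays the proportional subsidy of [1] with $\beta=\rho_2$, the costs differ in just one feature and the penalty tends to $C_0/2$. By Theorem 3(b), no costs satisfying the cost condition do better. Closing the remaining gap doubles the limiting penalty.

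## 5 Discussion

The cost condition orders the payoffs of otherwise identical candidates. It orders their chances of acceptance only when the classifier is deterministic or the costs are proportional. For uniform groups in general, it guarantees group $A$ a $1/d$ fraction of group $B$'s acceptance rate and nothing more. After rescaling, the same bound applies to any bounded nonnegative reward that depends only on presented features, such as a merit scholarship.

These results describe what a blind rule can do, and we do not offer them as a policy recommendation. Group $B$ pays for its additional acceptances with wasted effort. Apart from Example 1, our classifiers are non-monotone and rely on precise best responses. Two quantitative gaps also remain: the constant in Theorem 2(b), and the factor of order $\ln\ln d$ between Theorem 3(b) and 3(c).

## A Appendix

### A.1 Proofs from Section 3.1

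#### A.1.1 Proofs of Lemma 1 and Corollary 1

The identity is the definition of $u_B$. Let $t=\mathbf c_B\cdot(\mathbf y_A-\mathbf x)$ be what $A$'s move would cost $B$. That move costs $A$ at least $\rho_1t$. Since $A$ could choose $\mathbf y_B$ instead,
$$a_A-\rho_1t\ \ge\ u_A\ \ge\ a_B-\sum_i\rho_is_i\ =\ u_B+\sum_i(1-\rho_i)s_i.$$
Since $B$ could choose $\mathbf y_A$, we have $t\ge a_A-u_B$. Substituting gives
$$(1-\rho_1)(a_A-u_B)\ge\sum_i(1-\rho_i)s_i.$$
Divide by $1-\rho_1>0$. For proportional costs every $\gamma_i$ equals $1$, which gives the corollary. ∎

### A.2 Proofs from Section 3.2

#### A.2.1 Proof of Lemma 2

Fix all coordinates except $x_i=t$, and put $c=c_{B,i}$. Then
$$V(t):=u_B(t)-ct=\sum_{j\ne i}c_{B,j}x_j+\max\{f(\mathbf y)-\mathbf c_B\cdot\mathbf y:\ y_i\ge t,\ y_j\ge x_j\text{ for }j\ne i\}.$$
The function $V$ is nonincreasing, so its level sets are intervals, of which at most countably many are nondegenerate. If the candidate at $t$ chooses $\mathbf y$, that point remains feasible throughout $[t,y_i]$. So $V$ is constant on $[t,y_i]$. In particular, $s_i=0$ outside the nondegenerate level sets.

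Let $J$ be a level set with endpoints $l<l'$. For $t\in(l,l')$, the previous observation gives $s_i(t)\le c(l'-t)$. On $J$ the function $u_B$ is nonnegative and affine with slope $c$, so $u_B(t)\ge c(t-l)$. Hence
$$\int_Js_i\le\frac{c(l'-l)^2}{2}\le\int_Ju_B.$$

Since $u_B\le1$, we also have $l'-l\le1/c$. Any two points of $J$ are therefore neighbors, and $\sup_J\varphi\le\inf_J\psi$. It follows that $\int_Js_i\varphi\le\int_Ju_B\psi$. Sum over $J$ and integrate over the other coordinates. ∎

#### A.2.2 Proof of Theorem 1

Take $\varphi,\psi$ as in Lemma 2, and note that $\varphi\le\psi$. Put $U=\int u_B\psi$ and $E_i=\int s_i\varphi$, so that $E_i\le U$.

By the maximality of $N$, and because $\gamma_1=1$, at most $N$ features have $\gamma_i<1/(N+1)$. For these we use $E_i\le U$. For the others we use $E_i\le(N+1)\gamma_iE_i$. Lemma 1 then gives
$$\int a_B\varphi\ \le\ U+\sum_iE_i\ \le\ (N+1)\Big(U+\sum_i\gamma_iE_i\Big)\ \le\ (N+1)\int a_A\psi.\tag{1}$$
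Take $\varphi$ to be the density of $\mathcal D_B$, and $\psi$ to be $K$ times the density of $\mathcal D_A$. The uniform case has $K=1$. Sharpness follows from Example 1 when $d\ge2$, and from $f\equiv1$ when $d=1$. ∎

#### A.2.3 Periodic classifiers

A *pattern* is a periodic upper semicontinuous function $F:\mathbb R^d\to[0,1]$. It is played on all of $\mathbb R^d$, against costs $(\rho_1,\dots,\rho_d)$ for $A$ and $(1,\dots,1)$ for $B$. Call $(q_A,q_B)$ *attainable* if some pattern has the following property for all best responses: $a_A$ is bounded above by a periodic function with mean $q_A$, and $a_B$ is bounded below by one with mean $q_B$. The bounding functions are required to be measurable with values in $[0,1]$.

To transfer a pattern to $X$, let $F_\varepsilon(\mathbf y)=F(c_{B,1}y_1/\varepsilon,\dots,c_{B,d}y_d/\varepsilon)$, and use costs $\mathbf c_m/\varepsilon$. Every affordable move has length $O(\varepsilon)$. So outside an $O(\varepsilon)$-neighborhood of the boundary of $X$, best responses are those of the pattern. Averaging over periods gives $P_A\le q_A+o(1)$ and $P_B\ge q_B-o(1)$.

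Multiplying both the classifier and the costs by $\varepsilon$ restores the costs $\mathbf c_m$. It changes neither the best responses nor $P_B/P_A$. Thus every attainable pair with positive entries satisfies
$$R\ge q_B/q_A.\tag{2}$$

**Claim 1.** *If $\rho_1<\rho_d$, some attainable pair has $q_A>0$ and $q_B-q_A\ge(\rho_d-\rho_1)/96$.*

*Proof.* The pattern depends only on $(y_1,y_d)$. Let $t=1/24$ and $\kappa=(\rho_d-\rho_1)t/2$. For each $\mathbf z\in\frac13\mathbb Z^2$, set $F=1-\kappa$ at $\mathbf z+(t,0)$ and $F=1$ at $\mathbf z+(0,t)$. Set $F=0$ elsewhere.

Everyone can reach a target of the second kind at cost at most $2/3+t<1$. So every acceptance probability is $1-\kappa$ or $1$.

Suppose neither $x_1$ nor $x_d$ lies in $(0,t]$ modulo $1/3$. This holds for a fraction $49/64$ of candidates. Let $\mathbf z$ be the least lattice point with $\mathbf z\ge(x_1,x_d)$. Every feasible target belongs to a lattice point $\mathbf z'\ge\mathbf z$, so the candidate chooses between the two targets at $\mathbf z$. They cost $B$ the same, and $B$ takes the second. The first saves $A$ the amount $(\rho_d-\rho_1)t=2\kappa$, and $A$ takes it.

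We may therefore take $q_A=1-\frac{49}{64}\kappa$ and $q_B=1-\frac{15}{64}\kappa$. Their difference exceeds $\kappa/2=(\rho_d-\rho_1)/96$. ∎

For the second pattern, fix a nonempty set $I\subseteq\{2,\dots,d\}$ and a periodic, locally finite set $Z\subset\mathbb R^I$. Define
$$\zeta(\mathbf x)=\min\{\|\mathbf z-\mathbf x_I\|_1:\mathbf z\in Z,\ \mathbf z\ge\mathbf x_I\},$$
with $\min\emptyset=\infty$. The symbols $\mathbb E$ and $\Pr$ refer to a uniform point in one period.

**Claim 2.** *Suppose $0<r<\min_{i\in I}\rho_i$, $\ 0<t<L$ and $1-r<(1-\rho_1)t$. Then the following pair is attainable:*
$$q_A=\frac{\mathbb E\,(r+t-r\zeta)^+}{r+t},\qquad q_B=\frac{\mathbb E\min\{(1-\zeta)^+,\,L-t\}}{L\,(r+t)}.$$

*Proof.* Put $g=(r+t-r\zeta)^+$. This function is upper semicontinuous. For $\mathbf y\ge\mathbf x$, every point of $Z$ above $\mathbf y_I$ is also above $\mathbf x_I$, so
$$g(\mathbf y)-g(\mathbf x)\le r\|\mathbf y_I-\mathbf x_I\|_1.\tag{3}$$
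Temporarily allowing values up to $r+t>1$, define
$$F(\mathbf y)=\begin{cases}1& y_1\in L\mathbb Z,\ \mathbf y_I\in Z\quad\text{(a target)},\\ g(\mathbf y)& y_1\in L\mathbb Z+t\quad\text{(a lottery)},\\ 0&\text{otherwise.}\end{cases}$$

A member of $A$ never stops at a target, since moving a further $t\mathbf e_1$ changes her payoff by $r+t-1-\rho_1t>0$. If she chooses a lottery, then (3) and $r<\rho_i$ force $\mathbf y_I=\mathbf x_I$. Hence $a_A\le g$.

Now consider a member of $B$. Let $v$ be the distance from $x_1$ up to $L\mathbb Z$, and suppose that $v<\min\{1-\zeta,L-t\}$. Her best target gives payoff $1-\zeta-v>0$. Reaching any lottery requires a move of at least $v+t$ in feature 1. By (3), a lottery therefore gives her at most
$$g(\mathbf x)-v-t=r(1-\zeta)-v<1-\zeta-v.$$
So she chooses a target. Since $v$ is uniform on $[0,L)$ and independent of $\zeta$, such candidates form a fraction $\mathbb E\min\{(1-\zeta)^+,L-t\}/L$ of the group.

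Finally, replace $F(\mathbf y)$ by $F((r+t)\mathbf y)/(r+t)$. This divides all distances, payoffs and values by $r+t$, and gives a pattern with values in $[0,1]$. ∎

If $\rho_i=1$ for all $i\in I$, take $t=L^2$ and $r=1-(1-\rho_1)t/2$, and let $L\to0$. By bounded convergence,
$$\big(\mathbb E(1-\zeta)^+,\ \Pr[\zeta<1]\big)\ \text{ is a limit of attainable pairs.}\tag{4}$$

#### A.2.4 Proof of Theorem 2

Part (a) follows from Corollary 1, Claim 1 and (2). The classifier $f\equiv1$ shows that $R\ge1$ always.

For the other parts, take $|I|=n\ge1$ and $Z=3\mathbb Z^I$. Then $\Pr[\zeta\le v]=v^n/(3^nn!)$ for $0\le v\le3$.

For (c), let $I$ consist of features on which the costs agree. The pair in (4) is $3^{-n}\big(1/(n+1)!,\,1/n!\big)$, so (2) gives $R\ge n+1$. When $n=d-1$, Theorem 1 gives equality.

For (b), the upper bound is Theorem 1. For the lower bound we may assume $n:=N\ge2$. Let $I$ consist of $n$ features with $\gamma_i\le1/n$. Equivalently, these features have
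$$\rho_i\ge r_0:=1-\frac{1-\rho_1}{n}.$$
Apply Claim 2 with $L=2/n$, with $t\downarrow1/n$, and with $r\in(1-(1-\rho_1)t,\,r_0)$. Then $r\to r_0$. The two expectations converge to
$$\mathbb E(r_0+\tfrac1n-r_0\zeta)^+=\frac{(r_0+1/n)^{n+1}}{r_0^n\,3^n(n+1)!},\qquad \mathbb E\min\{(1-\zeta)^+,\tfrac1n\}=\frac{1-(1-1/n)^{n+1}}{3^n(n+1)!}.$$

The function $r\mapsto(r+1/n)^{n+1}/r^n$ has logarithmic derivative $(r-1)/(r(r+1/n))$, so it decreases on $(0,1]$. Since $r_0\ge1-1/n$, its value at $r_0$ is at most $(1-1/n)^{-n}\le4$. By (2),
$$R\ge\frac n2\cdot\frac{1-1/e}{4}>\frac n{13}.\qquad∎$$

#### A.2.5 Proof of Proposition 1

**(a)** Necessity is Theorem 1. For sufficiency, put $\mu_j=\min_{i\le j}\pi_i$, so that $\mu_j\le\pi_j\le d\mu_j$. Rescale so that $\mu_1<1/d!$. We may assume that the $\mu_j$ strictly decrease: multiply $(\mu_j,\pi_j)$ by $(1-\theta)^j$, and let $\theta\to0$ at the end.

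Let $v_j=(d!\,\mu_j)^{1/d}<1$ and $\zeta(\mathbf x)=\sum_{i\ge2}(1-x_i)$. As $b$ runs from $0$ to $v_j$, the integral
$$\int_{\{\zeta<v_j\}}\big(v_j-\min\{\zeta,b\}\big)$$
runs continuously from $d\mu_j$ to $\mu_j$. Choose $b_j$ at which it equals $\pi_j$.

For a large integer $M$, give group $j$ the costs $(M^{2j-1},1,\dots,1)$. Offer $j$ has value $v_j-(1-1/M)\zeta(\mathbf y)$, and is available where $\zeta(\mathbf y)\le b_j$ and $y_1\in M^{-2j}\mathbb Z$. Let $f$ be the largest available value, or $0$ if no offer is available.

Ignoring the cost of feature 1, the best payoff from offer $l$ is $v_l-\zeta+\min\{\zeta,b_l\}/M$. It is attained only by ending with $\zeta(\mathbf y)=\min\{\zeta(\mathbf x),b_l\}$.

Group $j$ reaches its own grid at cost at most $1/M$. At most a $1/M$ fraction of the group can afford the grid of any offer $l<j$. For large $M$, the remaining members strictly prefer offer $j$ to every offer $l>j$. They take it when $\zeta<v_j-1/M$, and are rejected when $\zeta>v_j+1/M$. Hence $P_j\to\pi_j$.

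**(b)** Let $\sigma$ be a permutation of $\{1,\dots,k\}$. Divide $X$ into cubes of side $L$, so small that crossing a cube diagonally costs every group less than $1/2$. Fix $0<t<L/(2dk)$ and a small $\kappa>0$. For the top corner $\mathbf z$ of each cube, set
$$f(\mathbf z)=1,\qquad f\big(\mathbf z-t\,\mathbf c_j/\|\mathbf c_j\|_2\big)=1-\kappa\,\sigma(j)/k\quad(j=1,\dots,k).$$
Set $f=0$ elsewhere. Every acceptance probability then lies in $[1-\kappa,1]$.

A candidate in the interior of a cube with $\mathbf x\le\mathbf z-t\mathbf 1$ can reach all of that cube's targets. She prefers each to its feasible copies in other cubes. By Cauchy–Schwarz, the $j$th target is uniquely cheapest for group $j$, so for small $\kappa$ group $j$ chooses it. The other candidates form a fraction at most $dt/L<1/(2k)$. Thus $P_j$ differs from $1-\kappa\sigma(j)/k$ by less than $\kappa/(2k)$, and the rates are ranked by $\sigma$. ∎

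### A.3 Proofs from Section 4

We first record two estimates. Given a pattern $F$ attaining $(q_A,q_B)$, publish
$$f=\max\{\mathbf 1_{H_A},\ \mathbf 1_{H_B}F_\varepsilon\}.$$
The candidates within $O(\varepsilon)$ of the two true boundaries or of the boundary of $X$ have volume $O(\varepsilon)$. Among the rest, those in $H_A$ are accepted, those outside $H_B$ are rejected, and those in $\Omega$ respond as they do to the pattern. Therefore
$$C^*\le\big(\omega_Aq_A+\omega_B(1-q_B)\big)|\Omega|+o(1).\tag{5}$$

Next, take $\varphi=\mathbf 1_\Omega$, and let $\psi$ be the indicator of an $O(\varepsilon)$-neighborhood of $\Omega$ that contains all neighbors of its points. Inequality (1) and Lemma 2 give, uniformly over outcomes,
$$\int_\Omega a_B\le(N+1)\int_\Omega a_A+O(\varepsilon),\qquad \int_\Omega a_B\le(d+1)\int_\Omega u_B+O(\varepsilon).\tag{6}$$

#### A.3.1 Proof of Theorem 3

Write $\omega=\omega_A=\omega_B$.

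**(a)** The bound follows from (5) and Claim 1. In any outcome,
$$P_B-P_A\ \ge\ |H_B|-\int_{H_B}(1-a_B)-|H_A|-\int_{X\setminus H_A}a_A\ \ge\ |\Omega|-\frac C\omega.$$
The right side is positive when $C<C_0$.

**(b)** Put $Q=\int_\Omega a_B\le|\Omega|$. By (6),
$$\frac C\omega\ \ge\ |\Omega|-Q+\frac{Q}{N+1}-O(\varepsilon)\ \ge\ \frac{|\Omega|}{N+1}-O(\varepsilon).$$

**(c)** Let $I=\{2,\dots,d\}$ and $n=d-1$. By (4) and (5), every periodic, locally finite $Z$ gives
$$\limsup C^*/C_0\le\mathbb E(1-\zeta)^++\Pr[\zeta\ge1].\tag{7}$$
For $n=1$ and $Z=\mathbb Z$, the right side is $1/2$, which matches (b).

For $n\ge3$, let $Z$ be the periodic extension of a Poisson process on $[0,3)^n$ with intensity $n!\ln n$. Fix $\mathbf x$ and $0\le v\le1$. The simplex of points above $\mathbf x_I$ within $\ell_1$ distance $v$ has volume $v^n/n!$ and embeds in the torus. So the probability over $Z$ that $\zeta(\mathbf x)\ge v$ is $\exp(-v^n\ln n)$.

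In particular, $\zeta(\mathbf x)\ge1$ with probability $1/n$, and $\zeta(\mathbf x)<1-v$ with probability at most $(1-v)^n\ln n\le e^{-nv}\ln n$. The expectation over $Z$ of the right side of (7) is therefore at most
$$\int_0^\infty\min\{1,e^{-nv}\ln n\}\,dv+\frac1n=\frac{2+\ln\ln n}{n}.$$
Some realization of $Z$ does at least this well. ∎

#### A.3.2 Proof of Theorem 4

Let $R_0$ be the supremum of $q_B/q_A$ over attainable pairs with $q_A>0$. By Claim 1, $R_0>1$. If the costs agree on $n$ features, the proof of Theorem 2(c) gives $R_0\ge n+1$.

Since $\omega_A>\omega_B$, we have $C_0=\omega_B|\Omega|$. Since $\omega_A/\omega_B<R_0$, we can fix an attainable pair with
$$G:=(\omega_Bq_B-\omega_Aq_A)|\Omega|>0.$$
Choose $0<\eta\le G/4$ so that
$$\eta+\frac{\eta}{\omega_A-\omega_B}<\frac{G}{2(d+1)\omega_B}.$$

**(a)** Consider a lenient $\eta$-optimal outcome of the original game. By (5), its penalty is at most $C_0-G/2$ for small $\varepsilon$. Its penalty is also at least $C_0-\omega_B\int_\Omega a_B$. Hence $\int_\Omega a_B\ge G/(2\omega_B)$.

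Every candidate in $S_\varepsilon$ has payoff $1$, and $S_\varepsilon$ covers all but $O(\varepsilon)$ of the volume of $H_A$. Combining this with the second inequality in (6) gives
$$W_A\ge W_B\ge|H_A|+\frac{G}{2(d+1)\omega_B}-O(\varepsilon).\tag{8}$$

In either comparison game, the groups have a common acceptance probability $a$. The penalty density is $\omega_B+(\omega_A-\omega_B)a$ on $\Omega$, and at least $\omega_Aa$ outside $H_B$. Therefore
$$C\ge C_0+(\omega_A-\omega_B)\int_{X\setminus H_A}a.\tag{9}$$
In particular, the learner is worse off by at least $G/2\ge\eta$.

The classifier $\mathbf 1_{H_A}$ has penalty $C_0+O(\varepsilon)$ in these games. By (9), every $\eta$-optimal outcome then satisfies
$$W_m\le P_m\le|H_A|+\frac{\eta}{\omega_A-\omega_B}+O(\varepsilon).$$
Comparing with (8), and using the choice of $\eta$, proves (a).

**(b)** Put $c=c_{A,d}/\varepsilon=c_{B,d}/\varepsilon$. Then $S_\varepsilon=\{y_d\ge\tau+1/c\}$, which is nonempty for small $\varepsilon$. In the equalized game, $\mathbf 1_{S_\varepsilon}$ accepts exactly $H_A$ up to a null set. Its penalty is $C_0$, which is optimal by (9).

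Again by (9), every optimal outcome has $a=0$, and hence payoff $u=0$, almost everywhere outside $H_A$. A candidate can copy anyone above her, so $u(\mathbf x-t\mathbf e_d)\ge u(\mathbf x)-ct$ for $0\le t\le x_d$. It follows that
$$u(\mathbf x)\le\min\{1,\ c\,(x_d-\tau)^+\}\quad\text{almost everywhere.}$$
In a lenient outcome of the original game, a member of either group secures at least this payoff by moving to $S_\varepsilon$ or staying where she is. ∎
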